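# A short proof of the Bechler–Wojtaszczyk estimate for orthogonal matching pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bechler and Wojtaszczyk bounded the error of Orthogonal Matching Pursuit (OMP) after $S$ steps for dictionaries with the Restricted Isometry Property of order $2S$. We give a short proof of their estimate which also removes its logarithmic factor. The steps of the algorithm are grouped according to how much they reduce the error, and one inequality is summed over the groups. The same argument shows that if the restricted isometry constant $\delta$ of order $S+m$ is below $1/5$ and $S\ge m/(1-5\delta)$, then $S$ steps of OMP give the error of best $m$-term approximation up to the factor $\sqrt{2/(1-5\delta)}$. From this we also recover their Lebesgue-type inequality for dictionaries with the Homogenous Restricted Isometry Property.

**Keywords:** Orthogonal matching pursuit, restricted isometry property, Lebesgue inequalities, $m$-term approximation.

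**AMS classification:** 41A25 (41A46, 94A12)

## 1 Introduction

This paper is about the accuracy of Orthogonal Matching Pursuit for dictionaries whose small subsets are nearly orthonormal. Let $\mathcal H$ be a real or complex Hilbert space and let $\mathbf\Phi\subset\mathcal H$ be a dictionary, that is, a set with dense linear span. Its elements need not have norm one. For $f\in\mathcal H$, OMP produces residuals $f_0,f_1,\dots$ as follows.

- Put $f_0=f$.
- Given $f_\nu$, choose $\phi_{\nu+1}\in\mathbf\Phi$ maximizing $|\langle f_\nu,\phi\rangle|$ over $\phi\in\mathbf\Phi$. Put $f_{\nu+1}=f-P_{\nu+1}f$, where $P_{\nu+1}$ is the orthogonal projection onto $\operatorname{span}\{\phi_1,\dots,\phi_{\nu+1}\}$.

As usual, the maxima are assumed to be attained, and ties may be broken in any way. We compare the residuals with
$$\sigma_m(f)=\inf\{\|f-g\|: g\in\Sigma_m\},$$
where $\Sigma_m$ is the set of linear combinations of at most $m$ elements of $\mathbf\Phi$.

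Developing work of Donoho, Elad and Temlyakov [5] on incoherent dictionaries, Bechler and Wojtaszczyk [2, Theorem 3.1] proved the following. If $\mathbf\Phi$ satisfies $\mathrm{RIP}(2S,\varepsilon)$ (see Section 2) and $0\le k<S$, then
$$\|f_S\|^2\le 2\|f_k\|\Big(\sigma_{S-k}(f_k)+4\varepsilon\big(2+\lceil\log_2S\rceil\big)\|f_k\|\Big).\tag{1.1}$$
Their main application [2, Theorem 3.5] concerns the property $\mathrm{HRIP}(K,\theta)$, which they showed to hold with high probability for subgaussian random dictionaries. Under this property, with $K\ge2$,
$$\|f_{m\lceil4\log_2m-1\rceil}\|\le C_\theta\,\sigma_m(f)\qquad\text{for }2\le m\le\sqrt K/(6\theta).\tag{1.2}$$

The proof of (1.1) in [2] reorders and orthonormalizes the dictionary elements involved. It then estimates a triangular truncation of the resulting matrix by a dyadic decomposition in the manner of Kwapień and Pełczyński [6], which is where the logarithm comes from. We know of no other proof of (1.1). Inequality (1.2) is obtained by iterating (1.1), starting from a theorem of Tropp [9].

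Our proof has no truncation estimate and no induction. Under the hypotheses of (1.1) it gives the stronger bound
$$\|f_S\|^2\le2\sigma_{S-k}(f_k)^2+15\varepsilon\|f_k\|^2 .$$
It also gives (1.2) with $2m$ steps in place of $m\lceil4\log_2m-1\rceil$.

Much has been done on inequalities like (1.2) since [2]. Zhang [11] showed that $O(m)$ steps suffice under a restricted isometry condition, and Cohen, Dahmen and DeVore [4] simplified his proof. For exact recovery of all $f\in\Sigma_m$, Wang and Shim [10] reduced the number of steps to $\lceil2.8m\rceil$ when the isometry constant is small enough. The work closest to ours is that of Livshitz and Temlyakov [8]. For small isometry constant $\delta$ and large $m$, they show that $\|f_m\|^2\le C\delta^{1/2}m$ if $f\in\Sigma_m$ has coefficients bounded by $1$. They deduce exact recovery in $(1+o(1))m$ steps as $\delta\to0$, provided the coefficients are also random or bounded away from zero. Theorem 3.1(ii) below reaches this number of steps for every $f$, which to our knowledge is new.

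Some of our ingredients are familiar. Proposition 2.1 and the one-step bound (3.5) are standard (cf. [3, 8, 10]). Chosen elements inside and outside the support of a good approximant are treated separately in [7]. The proofs in [4, 11] also work with geometric scales, defined there through sparse approximants of $f$. Thresholds that fall by a factor close to $1$ occur in the greedy algorithms of [1]. Here we apply such thresholds to the gains of OMP itself and weight each group of steps by the reciprocal of its gain. All the facts we need are proved below.

## 2 Dictionaries

We use the two properties from [2]. The first is due to Candès and Tao [3].

**Definition 1.** Let $0<\varepsilon<1$. The dictionary satisfies $\mathrm{RIP}(K,\varepsilon)$ if for all distinct $\psi_1,\dots,\psi_l\in\mathbf\Phi$ with $l\le K$ and all scalars $y_i$,
$$(1-\varepsilon)\Big(\sum|y_i|^2\Big)^{1/2}\le\Big\|\sum y_i\psi_i\Big\|\le(1+\varepsilon)\Big(\sum|y_i|^2\Big)^{1/2}.$$

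**Definition 2.** Let $0<\theta<1$. The dictionary satisfies $\mathrm{HRIP}(K,\theta)$ if it satisfies $\mathrm{RIP}(l,\theta\sqrt{l/K})$ for $l=1,\dots,K$.

It is convenient to work with squared norms, so throughout we write
$$\delta=\varepsilon(2+\varepsilon)\le3\varepsilon .$$

**Proposition 2.1.** *Assume $\mathrm{RIP}(K,\varepsilon)$ with $\delta<1$. Let $\psi_1,\dots,\psi_l\in\mathbf\Phi$ be distinct, $l\le K$, and $v=\sum y_i\psi_i$. Then*
$$(1-\delta)\sum|y_i|^2\le\|v\|^2\le(1+\delta)\sum|y_i|^2,\tag{2.1}$$
$$(1-\delta)\|v\|^2\le\sum|\langle v,\psi_i\rangle|^2,\tag{2.2}$$
$$\sum|\langle v,\psi_i\rangle-y_i|^2\le\frac{\delta^2}{1-\delta}\|v\|^2.\tag{2.3}$$

*Proof.* Squaring the inequalities in Definition 1 gives (2.1). So the Gram matrix $G$ of the $\psi_i$ has its spectrum in $[1-\delta,1+\delta]$. We have $\|v\|^2=\langle Gy,y\rangle$ and $\langle v,\psi_i\rangle=(Gy)_i$. Hence (2.2) and (2.3) follow from the inequalities $(1-\delta)t\le t^2$ and $(t-1)^2\le\delta^2t/(1-\delta)$, which hold on that interval. $\square$

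## 3 Main results

**Theorem 3.1.** *Let $f\in\mathcal H$.*

*(i) If $\mathbf\Phi$ satisfies $\mathrm{RIP}(2S,\varepsilon)$ and $0\le k<S$, then*
$$\|f_S\|^2\le2\sigma_{S-k}(f_k)^2+5\delta\|f_k\|^2.\tag{3.1}$$

*(ii) If $\mathbf\Phi$ satisfies $\mathrm{RIP}(S+m,\varepsilon)$ with $\delta<1/5$, and $1\le m\le(1-5\delta)S$, then*
$$\|f_S\|^2\le\frac{2}{1-5\delta}\,\sigma_m(f)^2.\tag{3.2}$$

Part (i) contains (1.1), because $\sigma_{S-k}(f_k)\le\|f_k\|$ and $5\delta\le15\varepsilon\le8\varepsilon(2+\lceil\log_2S\rceil)$. Both parts come from the next proposition, in which $\lambda$ is essentially the smallest gain made in one step.

**Proposition 3.2.** *Assume $\mathrm{RIP}(S+m,\varepsilon)$ with $\delta<1/5$. Let $0\le k<S$ and $g\in\Sigma_m$. Then there is $\lambda\ge0$ such that*
$$\|f_S\|^2+(S-k)\lambda\le\|f_k\|^2,\tag{3.3}$$
$$(1-5\delta)\big(\|f_S\|^2+(S-k)\lambda\big)\le m\lambda+2\|f_k-g\|^2.\tag{3.4}$$

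*Proof.* If $f_S=0$, take $\lambda=0$. Otherwise $\langle f_\nu,\phi_{\nu+1}\rangle\ne0$ for $\nu<S$. So $\phi_1,\dots,\phi_S$ are distinct, and the gains
$$\Delta_\nu=\|f_\nu\|^2-\|f_{\nu+1}\|^2,\qquad 0\le\nu<S,$$
are positive.

Append to $\phi_1,\dots,\phi_S$ the remaining dictionary elements used by $g$. This gives a list $\phi_1,\dots,\phi_R$ of distinct elements, with $R\le S+m$, and $g\in\operatorname{span}\{\phi_i:i\in T\}$ for some $T\subset\{1,\dots,R\}$ with $\#T\le m$. For $\nu\le R$ let $P_\nu$ project onto the span of the first $\nu$ elements of this list. Write
$$P_Rf=\sum_{i\le R}x_i\phi_i,\qquad r_\nu=P_Rf-P_\nu f,\qquad e=f-P_Rf.$$
For $i>\nu$, the coefficient of $\phi_i$ in $r_\nu$ is $x_i$. For $\nu\le S$ we have $f_\nu=r_\nu+e$, and $e$ is orthogonal to the whole list. The greedy choice and $\|\phi_{\nu+1}\|^2\le1+\delta$ therefore give, for $\nu<S$ and $i\le R$,
$$|\langle r_\nu,\phi_i\rangle|^2\le|\langle r_\nu,\phi_{\nu+1}\rangle|^2=|\langle r_\nu-r_{\nu+1},\phi_{\nu+1}\rangle|^2\le(1+\delta)\Delta_\nu.\tag{3.5}$$

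*Blocks.* Put $a_1=k$. Given $a_p$, put $h_p=\Delta_{a_p}$, and let $a_{p+1}$ be the first $\nu$ with $a_p<\nu<S$ and $\Delta_\nu<(1-\delta)h_p$. If there is no such $\nu$, put $L=p$ and $a_{L+1}=R$, and stop. Define
$$B_p=\{i:a_p<i\le a_{p+1}\},\qquad D_p=\|r_{a_p}\|^2-\|r_{a_{p+1}}\|^2,\qquad Q=\sum_{p=1}^L\frac{D_p}{h_p}.$$
Each of the $S-k$ gains $\Delta_k,\dots,\Delta_{S-1}$ is a summand of exactly one $D_p$, and is at least $(1-\delta)h_p$ for that $p$. In addition, $D_L$ contains the summand $\|r_S\|^2$, since $r_R=0$. Hence
$$Q\ge(1-\delta)(S-k)+\|r_S\|^2/h_L.\tag{3.6}$$
Put $\lambda=(1-\delta)h_L$. As the $h_p$ decrease, all these gains are at least $\lambda$. This proves (3.3).

*One block.* Let $a=a_p$ and $b=a_{p+1}$. The vector $r_a-r_b$ lies in $\operatorname{span}\{\phi_1,\dots,\phi_b\}$ and has squared norm $D_p$. For $i\le b$ its scalar product with $\phi_i$ is $\langle r_a,\phi_i\rangle$, which vanishes if $i\le a$. By (2.2),
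$$(1-\delta)D_p\le\sum_{i\in B_p}|\langle r_a,\phi_i\rangle|^2.$$
For $i\in T$ we use (3.5). For $i\notin T$ we use
$$|\langle r_a,\phi_i\rangle|^2\le2|x_i|^2+2|\langle r_a,\phi_i\rangle-x_i|^2$$
and apply (2.3) to $v=r_a$. After multiplication by $1-\delta$ we obtain
$$(1-\delta)^2D_p\le h_p\,\#(B_p\cap T)+2(1-\delta)\sum_{i\in B_p\setminus T}|x_i|^2+2\delta^2\|r_{a_p}\|^2.\tag{3.7}$$

*Summation.* We divide (3.7) by $h_p$ and sum over $p$. The first terms on the right add up to at most $m$. The second terms add up to at most $2\|r_k-g\|^2/h_L$. This follows from $h_p\ge h_L$ and (2.1), since $x_i$ is the coefficient of $\phi_i$ in $r_k-g$ whenever $i>k$ and $i\notin T$. The third terms add up to at most $2\delta Q$, because summation by parts, with $1/h_0=0$, gives
$$Q=\sum_{p=1}^L\|r_{a_p}\|^2\Big(\frac1{h_p}-\frac1{h_{p-1}}\Big)\ge\delta\sum_{p=1}^L\frac{\|r_{a_p}\|^2}{h_p}.$$
Since $(1-\delta)^2-2\delta\ge1-4\delta$, we conclude that
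$$(1-4\delta)Q\le m+2\|r_k-g\|^2/h_L.$$
Insert (3.6), multiply by $\lambda$, and use $(1-4\delta)(1-\delta)\ge1-5\delta$. This yields
$$(1-5\delta)\big(\|r_S\|^2+(S-k)\lambda\big)\le m\lambda+2\|r_k-g\|^2.$$
Adding the inequality $(1-5\delta)\|e\|^2\le2\|e\|^2$ gives (3.4). $\square$

*Proof of Theorem 3.1.* (i) If $\delta\ge1/5$, then (3.1) follows from $\|f_S\|\le\|f_k\|$. Otherwise apply Proposition 3.2 with $m=S-k$, noting that $S+m\le2S$. By (3.4) and then (3.3),
$$\|f_S\|^2\le2\|f_k-g\|^2+5\delta\big(\|f_S\|^2+m\lambda\big)\le2\|f_k-g\|^2+5\delta\|f_k\|^2.$$

(ii) Take $k=0$. Since $m\lambda\le(1-5\delta)S\lambda$, inequality (3.4) gives $(1-5\delta)\|f_S\|^2\le2\|f-g\|^2$.

In both cases it remains to take the infimum over $g\in\Sigma_m$. $\square$

This completes the proof of (1.1). We turn to (1.2).

**Theorem 3.3.** *Let $\mathbf\Phi$ satisfy $\mathrm{HRIP}(K,\theta)$ with $K\ge2$, and let $f\in\mathcal H$.*

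*(i) If $1\le m\le K/1323$, then $\|f_{2m}\|\le2\sigma_m(f)$.*

*(ii) If $1\le m\le\sqrt K/(6\theta)$, then $\|f_{2m}\|\le3000\,\theta^{-2}\sigma_m(f)$.*

Part (ii) contains (1.2), since $\lceil4\log_2m-1\rceil\ge3$ for $m\ge2$. The conditions $m\ge2$ and $K\ge2$ in (1.2) are tacit in [2]. For $m=1$ the index there is negative, and for $K=1$ the hypothesis says nothing about pairs of elements.

*Proof.* (i) The dictionary satisfies $\mathrm{RIP}(3m,1/21)$, for which $\delta=43/441<1/10$. Apply (3.2) with $S=2m$.

(ii) If $m\ge37\theta^{-2}$, then $K\ge36\theta^2m^2\ge1332m$, and (i) applies. For $m<37\theta^{-2}$ it is enough to prove that $\|f_m\|\le(1+80m)\sigma_m(f)$. We do this by Tropp's coherence argument [9], adapted to elements that are not normalized.

Since $\theta/\sqrt K\le1/(6m)$, every $\phi\in\mathbf\Phi$ satisfies $1-\frac1{3m}\le\|\phi\|^2\le4$. Also, $\mathrm{RIP}(2,\frac{\sqrt2}{6m})$ holds. So the two eigenvalues of the Gram matrix of distinct $\phi,\psi\in\mathbf\Phi$ differ by at most $\frac{2\sqrt2}{3m}$. They differ by at least $2|\langle\phi,\psi\rangle|$, whence
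$$|\langle\phi,\psi\rangle|\le\eta:=\frac{\sqrt2}{3m}.$$

Fix a nonempty set $\Psi\subset\mathbf\Phi$ with at most $m$ elements, and let $e$ be the component of $f$ orthogonal to $\operatorname{span}\Psi$. We may assume $f_m\ne0$, so that $\phi_1,\dots,\phi_m$ are distinct. If all of them lie in $\Psi$, then $f_m=e$. Otherwise let $\phi_{\nu+1}$ be the first one outside $\Psi$. Then $f_\nu=e+\sum_{\psi\in\Psi}y_\psi\psi$ for some scalars $y_\psi$. With $M=\max|y_\psi|$, the greedy choice gives
$$\Big(1-\frac1{3m}-(m-1)\eta\Big)M\le\max_{\psi\in\Psi}|\langle f_\nu,\psi\rangle|\le|\langle f_\nu,\phi_{\nu+1}\rangle|\le m\eta M+2\|e\|.$$
Now $1-\frac1{3m}-(2m-1)\eta\ge1-\frac{2\sqrt2}3>\frac1{20}$, so $M\le40\|e\|$. Hence $\|f_m\|\le\|f_\nu\|\le(1+80m)\|e\|$. Taking the infimum over $\Psi$ finishes the proof. $\square$

## 4 Comments and Remarks

**Why there is no logarithm.** In [2] each step is analysed with its own projection, and controlling all these projections together is a triangular truncation problem. In (3.7) one residual serves a whole block, so the restricted isometry property can be applied directly. This has two costs. The gains in a block may fall short of the first one by the factor $1-\delta$, and each block contributes the error $2\delta^2\|r_{a_p}\|^2$. The weights $1/h_p$ grow geometrically, so in effect only about $1/\delta$ blocks count. Both costs are thus of order $\delta$, whatever the value of $S$.

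**Weak selection.** Suppose the chosen element only satisfies $|\langle f_\nu,\phi_{\nu+1}\rangle|\ge\kappa\sup_\phi|\langle f_\nu,\phi\rangle|$ for some $0<\kappa\le1$. The greedy choice enters the estimates of Proposition 3.2 only through (3.5), whose final bound is now multiplied by $\kappa^{-2}$. So $m\lambda$ becomes $\kappa^{-2}m\lambda$ in (3.4), and (3.2) holds for $m\le\kappa^2(1-5\delta)S$ under the same restricted isometry assumption. This gives another proof of [4, Theorem 1.1].

**The range of the method.** Theorem 3.3(i) gives the conjecture of [2, Section 4] with $\alpha=\beta=0$, in the form where the number of steps is a fixed multiple of $m$. That form already follows from [4, 11]. Theorem 3.1(ii) requires $\delta<1/5$, whereas [8] obtains a Lebesgue-type inequality for every $\delta<1$, with an unspecified multiple of $m$ steps depending on $\delta$.

Finally, $m$ steps do not in general recover $f\in\Sigma_m$ under a fixed restricted isometry constant (see [2, Section 4] and [10]). Theorem 3.1(ii) bounds the number of additional steps by $\lceil5\delta m/(1-5\delta)\rceil$. We do not know whether the linear dependence on $\delta$ is optimal.
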